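# Rough Decoders Can Put the Minimax Rate for Conditional Distribution Estimation out of Reach of Low-Degree Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Lin and Yang proved an intrinsic-dimension Wasserstein rate for conditional diffusion models. In their model a $C^{\beta_Y,\beta_X}$ decoder pushes forward a $C^{\alpha_Y,\alpha_X}$ latent density, and they require $\beta_X\ge\alpha_X+\alpha_X/\alpha_Y$. We ask how far this requirement can be relaxed, and find a computational threshold.

In an explicit range of indices, where a regression term is negligible, their rate remains attainable without the requirement. Within this range, however, once
$$\frac{d_X}{\beta_X}>\frac{d_Y}{2}+\frac{\alpha_Y d_X}{\alpha_X},$$
every estimator of degree at most $n^c$ in the responses, and of total mass at most $\exp(n^c)$, misses the rate by a power of $n$. Such indices exist for every fixed $d_Y\ge5$. The hard instances are rotations of one density on a known sphere.

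For $\alpha_X,\beta_X\le1$ and $\alpha_Y\le1-1/\beta_Y$, we give a polynomial-time estimator for general decoders and unknown manifolds. It matches both the threshold and the exponent of the lower bound as $\beta_Y\to\infty$. The lower bound is unconditional for low-degree estimators. For general polynomial-time algorithms it is evidence only.

## 1 Introduction

Conditional distribution estimation seeks the law of a response $Y$ at each value of a covariate $X$. A conditional generative model lets this law depend on $X$ in two ways: through a latent density, and through a decoder that maps the latent variable to the data space. For images, one may think of the first as content and the second as pose. If the content changes slowly with $X$, then distant covariate values carry information about each other, even when the pose changes quickly. To use this information, an estimator has to align the observations.

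Tang, Lin and Yang [1] study this model with a covariate of intrinsic dimension $d_X$ and a response on a $d_Y$-dimensional manifold. They show that conditional diffusion models, trained by exact score matching, have Wasserstein error
$$\widetilde{\mathcal O}\Big(n^{-\frac{1}{2+d_X/\alpha_X}}\vee n^{-\frac{\alpha_Y+1}{2\alpha_Y+d_Y+\alpha_Yd_X/\alpha_X}}\Big).\tag{1}$$
The decoder does not appear in (1). It enters through the hypotheses $\beta_Y\ge(\alpha_Y\vee1)+1$ and $\beta_X\ge\alpha_X+\alpha_X/\alpha_Y$. The second one makes the decoder essentially a polynomial in $x$ on each neighborhood over which data are pooled. It is restrictive: for $\alpha_X=1$ and $\alpha_Y=1/10$ it asks for eleven derivatives in $x$.

In this work we study rougher decoders, for which polynomially many unknown frames must be aligned. Our findings are as follows.

- The rate (1) remains attainable without the condition on $\beta_X$, provided an explicit regression term is negligible (Theorem 1 and condition (3)).
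- In that range, low-degree estimators cannot improve on the exponent $(\alpha_Y+1)/(2\alpha_Y+d_Y/2+d_X/\beta_X)$ (Theorem 2). This can be polynomially worse than (1), although every dimension is fixed and the support is known.
- For $\alpha_X,\beta_X\le1$ and $\alpha_Y\le1-1/\beta_Y$, a polynomial-time estimator attains the slower of these two rates, up to an extra $d_Y/\beta_Y$ in the last denominator (Theorem 3).

**Other related works.** Oko et al. [3] proved minimax guarantees for unconditional diffusion models. Minimax rates for conditional laws appear in [4, 5] and, closest to our setting, in Tang and Yang [2], who show that (1) is optimal already for supports that do not move. They measure the smoothness of the density in ambient coordinates, so their bounds do not exploit a latent density shared across frames. These works do not give computational lower bounds.

Low-degree lower bounds for estimation originate with Schramm and Wein [6]; see [7] for the dual formulation. They are known for graphon estimation [9], clustering [10] and multi-frequency synchronization [11, 12]. Our hard instance resembles high-dimensional multi-reference alignment [13]. In those problems the latent labels or group elements are independent. Here they must form a Hölder function of the covariate, which is the main difficulty.

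## 2 Encoder-Decoder Model and Low-Degree Estimators

We observe $n$ independent copies of $(X,Y)\in\mathbb R^{D_X}\times\mathbb R^{D_Y}$. Write $\mu_X$ for the law of $X$ and $\mu_x$ for the law of $Y$ given $X=x$. The risk of an estimator is
$$\mathcal R(\widehat\mu,\mu)=\mathbb E\int W_1(\widehat\mu_x,\mu_x)\,\mu_X(dx).$$

### 2.1 Distribution regression with covariate-dependent decoders

Fix $\Lambda\ge1$ and positive smoothness indices, with $\beta_Y\ge2$ and $d_Y\ge2$ throughout. A function $f(z,x)$ on $[-1,1]^{d_Y}\times\mathbb R^{D_X}$ is called $C^{s,t}$ if every $f(\cdot,x)$ has $s$-Hölder norm at most $\Lambda$ and every $f(z,\cdot)$ has $t$-Hölder norm at most $\Lambda$.

**Assumption A** (covariate). The law $\mu_X$ is supported in a fixed set $\mathcal M_X\subset[-1,1]^{D_X}$. For each $r\le1$, this set can be covered by $\Lambda r^{-d_X}$ balls of radius $r$.

**Assumption B** (response). Each $\mu_x$ is supported in $\mathbb B(0,\Lambda)$. For each $x_0\in\mathcal M_X$ and $y_0\in\mathbb R^{D_Y}$ there are a $C^{\beta_Y,\beta_X}$ decoder $G$ and a $C^{\alpha_Y,\alpha_X}$ function $v\ge0$, vanishing for $z\notin[-\frac12,\frac12]^{d_Y}$, such that for all $x\in\mathcal M_X\cap\mathbb B(x_0,1/\Lambda)$:

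1. $|G(z,x)-G(z',x)|\ge|z-z'|/\Lambda$ for all $z,z'$;
2. $\mu_x$ agrees on $\mathbb B(y_0,1/\Lambda)$ with the image of $v(z,x)\,dz$ under $G(\cdot,x)$.

Let $\mathcal P$ be the resulting class. Assumption A follows from Assumption C of [1]. Assumption B is a precise version of the informal Assumption D of [1], with a Lipschitz encoder and without a density lower bound. Our hard instances do satisfy that lower bound.

### 2.2 Low-degree estimator class

**Definition** (degree of an estimator). Let $\widehat\mu_x$ be a signed measure. The estimator has *degree at most* $\mathsf D$ if its total variation norm never exceeds $e^{\mathsf D}$ and, for each bounded measurable $\phi$,
$$\int\phi\,d\widehat\mu_x=\sum_{S\subset[n],\,|S|\le\mathsf D}g_S\big(x,X_1,\dots,X_n,(Y_i)_{i\in S}\big)\tag{2}$$
for some bounded measurable functions $g_S$.

For signed measures, we read $W_1$ as the supremum over 1-Lipschitz test functions bounded by 1. For probability measures this is at most the usual $W_1$, so the lower bound applies under either reading.

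This is the coordinate degree of [8], counted in the responses only. The functions $g_S$ are otherwise arbitrary. Kernel, local polynomial and nearest-neighbor estimators are of the form (2) with $|S|\le1$. Polynomials of degree $\mathsf D$ in any number of empirical averages are of the form (2) as well.

## 3 Main Theoretical Results

We abbreviate $d=d_Y$, $\alpha=\alpha_Y$, $a=d_X/\alpha_X$ and $b=d_X/\beta_X$, and put
$$r_n(s)=n^{-\frac{\alpha+1}{2\alpha+s}},\qquad \varrho_n=n^{-\frac{1}{2+(a\vee b)+d/\beta_Y}},\qquad s_{\rm stat}=d+a\alpha,\qquad s_{\rm comp}=\frac d2+b.$$
The regression term $\varrho_n$ is at most $r_n(s_{\rm stat})$ exactly when
$$(a\vee b)+\frac{d}{\beta_Y}\le\frac{d-2+a\alpha}{1+\alpha}.\tag{3}$$
Under (3) we have $a,b\le d-2$, and the rate (1) is $\widetilde{\mathcal O}(r_n(s_{\rm stat}))$.

Constants and exponents of running times may depend on all dimensions, all indices and $\Lambda$. The notation $\widetilde{\mathcal O}$ also hides powers of $\log n$.

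### 3.1 Estimation without computational constraints

**Theorem 1** (Unrestricted estimators). *For all indices there is an estimator with*
$$\sup_{\mu\in\mathcal P}\mathcal R(\widehat\mu,\mu)=\widetilde{\mathcal O}\big(\varrho_n\vee r_n(s_{\rm stat})\big).$$

**Remark 1.** The estimator searches an exponentially large dictionary. We have not optimized the dependence of $\varrho_n$ on $\beta_Y$. The role of Theorem 1 is to show that, under (3), the data contain enough information to achieve the minimax rate of [1, 2].

### 3.2 A computational threshold for the decoder smoothness

**Theorem 2** (Low-degree lower bound). *Let $d_X$ be a positive integer, $\mathcal M_X=[0,1]^{d_X}\times\{0\}$ and $D_Y>d$. Let $\Lambda$ exceed a constant depending on the dimensions and indices. For every $\gamma>0$ there is $c>0$ such that the following holds for all large $n$. There is a prior $\Pi_n$ on $\mathcal P$ under which every estimator of degree at most $n^c$ satisfies*
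$$\int\mathcal R(\widehat\mu,\mu)\,\Pi_n(d\mu)\ \ge\ n^{-\gamma}\,r_n\Big(\frac d2+\min\Big\{b,\,d-\frac12\Big\}\Big).$$
*Under $\Pi_n$, the law $\mu_X$ is known and $Y=R(X)^{-1}\xi$. Here $R(x)\in SO(d+1)$, and $\xi$ is independent of $X$ with density between $1/2$ and $3/2$ relative to the uniform law on the sphere $\mathbb S^d$.*

**Theorem 3** (Polynomial-time upper bound). *Suppose $\alpha_X,\beta_X\le1$ and $\alpha\le1-1/\beta_Y$. There is an estimator, computable at each $x$ in time polynomial in $n$, with*
$$\sup_{\mu\in\mathcal P}\mathcal R(\widehat\mu,\mu)=\widetilde{\mathcal O}\big(\varrho_n\vee r_n(s_{\rm stat})\vee r_n(s_{\rm comp}+d/\beta_Y)\big).$$

**Remark 2** (The threshold). Assume (3) and the hypotheses of Theorems 2 and 3. Then $r_n(s_{\rm stat})$ is always attainable up to logarithms, and there are two regimes.

- If $b\le d/2+a\alpha-d/\beta_Y$, this rate is attainable in polynomial time.
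- If $b>d/2+a\alpha$, low-degree estimators cannot beat the exponent of the slower rate $r_n(s_{\rm comp})$, while polynomial time achieves $r_n(s_{\rm comp}+d/\beta_Y)$.

Both discrepancies vanish as $\beta_Y\to\infty$. The separation between Theorems 1 and 2 does not require $\alpha_X,\beta_X\le1$.

**Remark 3** (Size of the gap). Take $d_Y=10$, $\alpha_X=\beta_X=1$, $\alpha_Y=1/10$ and $\beta_Y=20$. Condition (3) holds for $d_X\le7$. The rate (1) is attained in polynomial time for $d_X\le5$, and low-degree estimators miss it for $d_X=6,7$. At $d_X=7$ the two rates are $n^{-11/109}$ and $n^{-11/122}$.

For any $d\ge5$, fix $a<d-2$ and let $\alpha\to0$, $\beta_Y\to\infty$ and $b\to d-2$ within (3). The exponent of $1/\epsilon$ in the sample size needed for risk $\epsilon$ tends to $d$ for unrestricted estimators. For low-degree estimators its limit is at least $3d/2-2$.

**Remark 4** (Interpretation). Failure of low-degree estimators is commonly taken as evidence against all polynomial-time algorithms. If that is correct for $\Pi_n$, then no conditional diffusion model trained and sampled in polynomial time achieves (1) beyond the threshold. We do not prove this, and the general low-degree conjecture has counterexamples [14]. We also do not claim that the estimator in Theorem 3 has low degree.

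### 3.3 Proof highlights

The exponent $s_{\rm comp}$ has a simple origin. Suppose the latent density has a texture of width $h$ and height $h^\alpha$, and hence about $h^{-d}$ parameters. The decoder is constant to within $h$ on each of $h^{-b}$ covariate blocks. Deciding whether two blocks are aligned is a closeness test, which needs $nh^{b}h^{2\alpha}\gtrsim h^{-d/2}$. Missing the texture costs $h^{1+\alpha}$, and this gives $r_n(s_{\rm comp})$. Theorem 3 carries out such tests locally. Theorem 2 shows that low-degree combinations of many blocks do no better.

Let $\sigma$ be the uniform law on $\mathbb S^d$. Our prior has conditional densities $1+F(x,y)$ relative to $\sigma$, where $|F|\le1/2$ and $\int F(x,y)\,\sigma(dy)=0$. For a bounded centered functional $T$ of $F$, define the joint cumulants
$$\kappa_k(u_1,\dots,u_k)=\operatorname{cum}\big(T,F(u_1),\dots,F(u_k)\big),\qquad u_t=(x_t,y_t).$$
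The first lemma is the argument of [6], written as a coupling.

**Lemma 1** (Dual certificate). *The data can be coupled with i.i.d. variables $Z_i\sim\sigma$, independent of $F$ and of the covariates, so that every $f$ of the form (2) satisfies*
$$\mathbb E[Tf]=\mathbb E[\Psi f],\qquad \Psi=\sum_{1\le|S|\le\mathsf D}2^{|S|}\kappa_{|S|}\big((X_i,Z_i)_{i\in S}\big).$$

A second-moment bound on $\Psi$ would control squared error. Since $W_1$ is an $L^1$-type loss, we need high moments of $\Psi$. These are governed by the mixed norm
$$\mathcal N(\kappa_k)=\max_{J\subset[k]}\ n^{(k-|J|)/2}\sup_{u_J}\|\kappa_k(u_J,\cdot)\|_{L^2},$$
where the variables outside $J$ are integrated against $\mu_X\otimes\sigma$.

**Lemma 2** (Cumulant bound). *For the prior, the target $T$ and the number $\lambda=n^{\Theta(1)}$ defined in Appendix A.1, we have $\mathcal N(\kappa_k)\le(Ck^C/\lambda)^k$ for $1\le k\le\lambda$.*

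To make $R$ Hölder, we multiply independent small rotations along a tree of covariate cubes. Many pairs of blocks then share their coarse rotations, and weak evidence from these pairs could accumulate. The geometry of $SO(d+1)$ prevents this. Matching one point imposes $d$ conditions on a rotation, while matching two points imposes $2d-1$. With translations, which have only $d$ parameters, our count would stop at $b=d/2$, before any gap opens.

Appendix A proves both lemmas and Theorem 2. Appendices B and C prove Theorems 1 and 3.

## 4 Conclusion

In the range (3), the rate of [1] does not need their condition on $\beta_X$. For low-degree estimators, it does need $d_X/\beta_X\le d_Y/2+\alpha_Yd_X/\alpha_X$. Under the hypotheses of Theorem 3, the same inequality with a margin $d_Y/\beta_Y$ suffices for a polynomial-time estimator. It remains open to remove this margin, to extend the algorithm to $\alpha_X\vee\beta_X>1$, and to derive the lower bound from a standard hardness assumption.

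## Appendix A Proof of Theorem 2

### A.1 Construction of the prior

Put $\bar b=b\wedge(d-\frac12)$ and fix a large integer $H$. Constants in this appendix may depend on $H$, but not on $n$ or $k$. Define $\lambda$, $h$ and $\delta$ by
$$n=\lambda^{H(2\alpha+d/2+\bar b)},\qquad h=\lambda^{-H-2},\qquad \delta=c_0h^\alpha/\lambda.$$
Below, $c_0,c_1\in(0,1)$ are small constants.

**The covariate.** Divide $[0,1]^{d_X}$ into $Q=\lfloor\lambda^{\bar b/d_X}\rfloor^{d_X}$ equal cubes. Shrink each about its center by a factor 2, and repeat inside each shrunken cube, for $H$ levels in total. The shrunken cubes are the *nodes* of a tree with $N=Q^H\asymp\lambda^{\bar bH}$ leaves. Let $\mu_X$ be uniform on the union of the leaves.

**The rotations.** A *smooth rotation of size $r$* is a random element of $SO(d+1)$ supported in $\{\|\zeta-I\|\le r\}$, whose Haar density has $j$-th derivatives at most $C_jr^{-j-d(d+1)/2}$ for all $j\ge0$. A rescaled bump in exponential coordinates provides one.

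Independently, attach a smooth rotation $\zeta_w$ of size $c_1\lambda^{-\ell}$ to each node $w$ of level $\ell$. Attach a further one, $\eta_i$, of size $c_1\lambda^{-H-1}$ to each leaf $i$. If $w_1\supset\dots\supset w_H=i$, set
$$S_i^{(\ell)}=\zeta_{w_1}\cdots\zeta_{w_\ell},\qquad S_i=S_i^{(H)},\qquad R_i=S_i\eta_i.$$

Take smooth cutoffs $\chi_w$, equal to 1 on $w$ and supported in the corresponding unshrunken cube. Let $R(x)$ be the ordered product over levels of $\exp(\sum_w\chi_w(x)\log\zeta_w)$, followed by the analogous factor for the $\eta_i$. Then $R=R_i$ on leaf $i$. Nodes of level $\ell$ have side $\gtrsim\lambda^{-\ell/\beta_X}$, so each exponent has $C^{\beta_X}$ norm $O(c_1)$. For small $c_1$ we get $\|R-I\|_{C^{\beta_X}}\le1$.

**The texture.** Let $\Delta$ be the spherical Laplacian and $M=dH$. Take a smooth $\chi$ with $\chi(0)=1$ that vanishes on $[1/4,\infty)$, and put
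$$\psi_0(y,o)=\chi(|y-o|^2/h^2),\qquad \psi=(h^2\Delta_y)^M\psi_0.$$
Rescaling to Euclidean space gives $\int\psi^2d\sigma\asymp h^d$. Let $\theta(y)=c_h\int\psi(y,o)\,W(do)$, where $W$ is an independent white noise and $c_h\asymp h^{-d/2}$ makes the variance 1.

Then $\int\theta\,d\sigma=0$. The covariance of $\theta$ is
$$K=(h^2\Delta_y)^MK_0,\qquad K_0(y,y')=c_h^2\int\psi_0(y,o)\psi(y',o)\,\sigma(do).$$
Both kernels are rotation invariant, bounded by $C$, $C/h$-Lipschitz, and zero for $|y-y'|>h$.

Let $\Omega$ be the event that $h^j\|\nabla^j\theta\|_\infty\le\lambda$ for $0\le j\le\lceil\alpha\rceil$. These suprema have means $O(\sqrt{\log n})$ by Dudley's bound. Gaussian concentration therefore gives $\mathbb P(\Omega^c)\le e^{-c\lambda^2}$. The prior $\Pi_n$ conditions on $\Omega$ and sets
$$F(x,y)=\delta\,\theta(R(x)y).$$

For small $c_0$ we have $|F|\le1/2$ and $\|\delta\theta\|_{C^\alpha}\le1$. To verify Assumption B, let $y_0'$ be a point of $\mathbb S^d$ nearest to $y_0$. Let $\phi$ be a fixed smooth chart of the sphere, rotated to be centered at $R(x_0)y_0'$. Take $G(z,x)=R(x)^{-1}\phi(z)$. Take $v$ to be the density of $(1+\delta\theta)\sigma$ in this chart, multiplied by a fixed cutoff equal to 1 near 0. Then $G$ is smooth in $z$ and $v$ does not depend on $x$. Assumption B holds for a large $\Lambda$ independent of $H$.

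**The target.** For $x$ in a leaf and $o\in\mathbb S^d$, let
$$T=h^{-d}\int K(y,o)\,\theta(R(x)y)\,\sigma(dy)=\frac1{\delta h^d}\int K(y,o)\,\mu_x(dy).$$
Before conditioning, $T$ is Gaussian with bounded variance, and its covariance with $\theta(R(x)o)$ is $h^{-d}\int K(y,o)^2\sigma(dy)\gtrsim1$. The event $\Omega$ is symmetric and has probability tending to 1. Hence, under $\Pi_n$,
$$\mathbb ET=0,\qquad\mathbb ET^2\asymp1,\qquad|T|\le C\lambda.\tag{4}$$

### A.2 Proof of Lemma 1

Independently for each $i$, set $Y_i=Z_i$ with probability $1/2$. Otherwise draw $Y_i$ from the density $1+2F(X_i,\cdot)$. Then $Y_i$ has the required density.

Condition on the covariates. By Hoeffding's decomposition, we may assume $f=g(Y_S)$, where $|S|\le\mathsf D$ and $g$ has $\sigma$-mean zero in each argument. The kernels $\kappa_k$ also have $\sigma$-mean zero in each argument.

Consider the term of $\Psi$ indexed by $S'$. It contributes zero to $\mathbb E[\Psi f]$ unless $S'\subset S$. In that case only the event $\{Y_i=Z_i\text{ for all }i\in S'\}$ contributes, and its probability cancels the factor $2^{|S'|}$. Writing $u_i=(X_i,y_i)$, we obtain
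$$\mathbb E[\Psi f]=\int g(y_S)\sum_{\emptyset\ne S'\subset S}\kappa_{|S'|}(u_{S'})\;\mathbb E\prod_{i\in S\setminus S'}F(u_i)\;d\sigma^{\otimes S}.$$
By the moment-cumulant formula and $\mathbb ET=0$, the sum equals $\mathbb E[T\prod_{i\in S}F(u_i)]$. The integral is therefore $\mathbb E[Tf]$. ∎

### A.3 Proof of Lemma 2

For unit vectors write $|y\wedge y'|=(1-\langle y,y'\rangle^2)^{1/2}$.

**Lemma 3.** *Let $r$ be small. Let $\zeta$ be a random rotation with $\|\zeta-I\|\le r$ and Haar density $O(r^{-d(d+1)/2})$. For unit vectors $y,y',z,z'$ and $t>0$,*
$$\mathbb P(|\zeta y-z|\le t)\lesssim(t/r)^d,\qquad \mathbb P(|\zeta y-z|\le t,\ |\zeta y'-z'|\le t)\lesssim\frac{(t/r)^{2d-1}}{|y\wedge y'|^{d-1}}.$$

*Proof.* Choose an orthonormal basis with $e_1=y$ and $y'\in\operatorname{span}(e_1,e_2)$. If $\zeta_0$ and $\zeta$ both satisfy the second event, then $g=\zeta_0^{-1}\zeta$ obeys
$$\|g-I\|\le2r,\qquad|ge_1-e_1|\le2t,\qquad|ge_2-e_2|\le4t/|y\wedge y'|.$$
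The entries below the diagonal are coordinates near $I$, in which Haar measure has bounded density. The first column has $d$ such entries and the second has $d-1$. This proves the second bound. Using only the first column proves the first. ∎

**Step 1: removing the conditioning.** Conditioning on $\Omega$ changes moments of order at most $k+1$ by at most $(Ck)^{Ck}e^{-c\lambda^2}$, by Cauchy–Schwarz. The same bound follows for cumulants. Since $n^{k/2}e^{-c\lambda^2}\le\lambda^{-k}$ for $k\le\lambda$ and large $n$, we may work with the unconditioned field.

The target $T$ is an integral of point values against a signed measure of bounded mass. So we may also take $T=\theta(R(x)y_0)$ for a fixed $y_0$.

Fix $J\subset[k]$ and $u_J$. Call the indices in $J\cup\{0\}$ *pinned*, and call the other $p=k-|J|$ indices *free*. Let $i_t$ be the leaf containing $x_t$, with $x_0=x$.

**Step 2: expansion over pairings.** Given the rotations, the field is centered Gaussian. The law of total cumulance [15], used in a similar way in [10], gives
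$$\kappa_k=\delta^k\sum_\pi\operatorname{cum}(K_e:e\in\pi),\qquad K_{\{t,t'\}}=K(R_{i_t}y_t,R_{i_{t'}}y_{t'}),$$
where $\pi$ ranges over the pairings of $\{0,\dots,k\}$.

Fix $\pi$ and the leaves. View the pairs as edges of a multigraph on the occupied leaves. A connected component is *free* if it carries no pinned index.

Say that a node *splits* an edge if it contains exactly one of its endpoints. By rotation invariance, $K_e$ depends only on the rotations attached to nodes that split $e$. A joint cumulant vanishes if its arguments form two independent nonempty families. We may therefore restrict to configurations whose components can be ordered so that:

> (∗) The non-free components come first. For each free component, some node splits both one of its edges and an edge of an earlier component.

Expand each cumulant into products of moments. This expresses it as a combination of terms
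$$\Gamma=\mathbb E\prod_{e\in\pi}K_e,$$
where the edges are divided into groups and each group uses its own independent copy of all rotations. The coefficients, summed over pairings and groupings, total at most $(Ck)^{Ck}$ in absolute value.

Let $m$ be the number of occupied nodes, at all levels, that contain no pinned index. Put $\bar h=3\lambda^{-H-1}$. Steps 3 to 5 prove that under (∗),
$$\int\Gamma^2\,d\sigma^{\otimes p}\le(Ck)^{Ck}\,\bar h^{dp/2}\,\lambda^{-(d-1/2)m}.\tag{5}$$
In any constraint involving an edge, the rotations are those of that edge's copy.

**Step 3: bridges.** Given the $\zeta_w$, the expectation over the $\eta_i$ factorizes over components. Suppose a free component has a bridge $e$, and let $V$ be its set of leaves on one side of $e$.

For each elementary skew-symmetric matrix $E$, let $\mathcal L_E$ denote differentiation along the flow $R_i\mapsto e^{sE}R_i$, applied simultaneously to all $i\in V$ in the copy used by $e$. This flow preserves Haar measure and every factor except $K_e$. On that factor, $\sum_E\mathcal L_E^2$ acts as the spherical Laplacian.

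Integrate by parts $2M$ times. This replaces $K$ by $K_0$ on $e$ and moves the derivatives to the densities of the $\eta_i$. It produces a factor $(Ckh\lambda^{H+1})^{2M}=(Ck/\lambda)^{2M}$.

Do this once in each of the $B$ free components that have a bridge. Using the supports of $K$, $K_0$ and the $\eta_i$, we get
$$|\Gamma|\le(Ck)^{Ck}\lambda^{-2MB}\,\bar\Gamma,\qquad\bar\Gamma=\mathbb P\big(|S_{i_t}y_t-S_{i_{t'}}y_{t'}|\le\bar h\text{ for all }\{t,t'\}\in\pi\big).\tag{6}$$

**Step 4: integrating one endpoint of each edge.** Write $\bar\Gamma^2$ using two independent families of rotations, $S$ and $S'$. At least $p/2$ edges have a free endpoint. In each such edge $\{t,t'\}$ choose one free endpoint $t'$.

The constraint for $S'$ confines $y_{t'}$ to a cap of measure $O(\bar h^d)$ around $\tilde y_{t'}=(S'_{i_{t'}})^{-1}S'_{i_t}y_t$. Put $\tilde y_t=y_t$ for all other indices. Then
$$\int\bar\Gamma^2\,d\sigma^{\otimes p}\le C^k\bar h^{dp/2}\,\mathbb P(\mathcal E),\tag{7}$$
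where the remaining free points are independent and uniform, and
$$\mathcal E=\big\{|S_{i_t}\tilde y_t-S_{i_{t'}}\tilde y_{t'}|\le2\bar h\text{ for all }\{t,t'\}\in\pi\big\}.$$
The points $\tilde y$ are independent of $S$. Dropping the rotations of level greater than $\ell$ shows that $\mathcal E$ implies, for every edge and every $\ell\le H$,
$$|S^{(\ell)}_{i_t}\tilde y_t-S^{(\ell)}_{i_{t'}}\tilde y_{t'}|\le C\lambda^{-\ell-1}.\tag{8}$$

**Step 5: revealing the rotations.** Condition on $\tilde y$. First reveal all copies of $\zeta_w$ at nodes containing a pinned index. Then process the components in the order (∗). For each, reveal its remaining nodes from level 1 to level $H$, and call these nodes *fresh*. There are $m$ fresh nodes in total.

The *level graph* of a component at level $\ell$ is obtained by merging leaves that share a level-$\ell$ node and deleting loops. It is connected. There are three cases.

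*(a) The level graph has a node that is already revealed.* Order its fresh nodes so that each is adjacent to a revealed or earlier one. By (8) and Lemma 3, each fresh node contributes a conditional probability at most $C\lambda^{-d}$. This case covers every level of a non-free component.

*(b) All nodes are fresh, and the component has a bridge.* The same argument applies to all nodes but one. Over all levels, the component loses a factor at most $\lambda^{dH}$.

*(c) All nodes are fresh, and the component has no bridge.* The levels in question form a final segment of $\{1,\dots,H\}$. Their level graphs have no bridges. They have at least two nodes, because the node supplied by (∗) is already revealed and separates two leaves of the component at an earlier level.

Group these levels into *stages*, which are maximal runs on which the partition of the component's leaves is constant. The $j$-th stage has $v_j\ge j+1$ nodes.

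Call two edges of a level graph an *admissible pair* if they are consecutive on a cycle. Two parallel edges count as a cycle. Consider the auxiliary graph whose vertices are the edges and whose links are the admissible pairs. Since there are no bridges, each of the $v_j-1$ edges of a spanning tree lies on a cycle through a non-tree edge. It is therefore connected to a non-tree edge in the auxiliary graph. So the auxiliary graph contains a forest with $v_j-1\ge j$ links. By the exchange property of forests, we can choose one admissible pair in each stage so that the chosen pairs together form a forest.

Consider a stage consisting of levels $\ell_0,\dots,\ell_1$, with length $l$ and $v$ nodes. Treat the product of the $l$ rotations along each node as one rotation. It satisfies Lemma 3 with $r\asymp\lambda^{-\ell_0}$.

Suppose the chosen pair meets at the node $w$ of its cycle, through the indices $t$ and $t'$. Reveal the other nodes of the cycle in their order along it, then $w$, then the remaining nodes, each adjacent to an earlier one. Apply (8) at level $\ell_1$, using the two-point bound at $w$ and the one-point bound at $v-2$ other nodes. The conditional probability is at most
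$$C^v\lambda^{-l(dv-1)}|\tilde y_t\wedge\tilde y_{t'}|^{-(d-1)}\le C^v\lambda^{-(d-1/2)lv}|\tilde y_t\wedge\tilde y_{t'}|^{-(d-1)},$$
since $v\ge2$. The stage accounts for exactly $lv$ fresh nodes.

It remains to integrate over the points. Given $S'$, each edge of a free component has its own independent uniform point, and its two endpoints are fixed rotations of that point. Also $\int|y\wedge y'|^{-(d-1)}\sigma(dy)\le C$. Since the chosen pairs form a forest, we can integrate the singular factors by removing its leaves one at a time. Thus
$$\mathbb P(\mathcal E)\le C^k\lambda^{dHB}\lambda^{-(d-1/2)m}.$$
Together with (6), (7) and $M=dH$, this proves (5).

**Step 6: summing over the leaves.** We have $Q\le\lambda^{d-1/2}$. Place the free indices one at a time. For each, there are at most $(k+1)H+1$ choices of its deepest previously occupied ancestor, counting the root. After that choice there are at most $Q$ choices per newly occupied node. Hence $\sum Q^{-m}\le(Ck)^p$, where the sum is over the leaves of the free indices.

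By (5) and the triangle inequality,
$$n^p\|\kappa_k(u_J,\cdot)\|_{L^2}^2\le(Ck)^{Ck}\,\delta^{2(k-p)}\Big(\frac{n\delta^2\bar h^{d/2}}N\Big)^p.$$
Our parameters satisfy $\delta\le1/\lambda$ and $n\delta^2\bar h^{d/2}/N\le C\lambda^{-2}$. This proves Lemma 2. ∎

### A.4 From cumulants to Wasserstein risk

The next inequality is of the type studied in [16].

**Lemma 4.** *Let $U_1,\dots,U_n$ be i.i.d. Let $\kappa$ be a bounded symmetric kernel of order $k$, centered in each argument. For $q\ge2\vee\log n$,*
$$\Big\|\sum_{|S|=k}\kappa(U_S)\Big\|_q\le(Cq)^k\mathcal N(\kappa).$$

*Proof.* Color the indices independently and uniformly with $k$ colors. The sum equals $k^k/k!\le e^k$ times the average, over colorings, of the sum in which the $t$-th argument has color $t$. It suffices to bound such decoupled sums. We do so by induction on $k$, allowing kernels with values in a Hilbert space.

For independent centered Hilbert-valued variables, [17, Theorem 4.1] gives
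$$\Big\|\sum_i\xi_i\Big\|_q\le Cq\Big[\Big(\sum_i\mathbb E\|\xi_i\|^2\Big)^{1/2}+\Big(\sum_i\mathbb E\|\xi_i\|^q\Big)^{1/q}\Big]$$
with an absolute constant $C$. Let $V(u)$ be the decoupled sum with its first argument fixed at $u$. Applying the inequality conditionally on the other colors bounds the required norm by
$$Cq\Big[\big\|\sqrt n\,\|V\|_{L^2(du)}\big\|_q+n^{1/q}\sup_u\|V(u)\|_q\Big].$$
Both terms involve decoupled sums of order $k-1$. Their kernels are the $L^2(du)$-valued kernel $\sqrt n\,\kappa$ and the kernel $\kappa(u,\cdot)$. Each has mixed norm at most $\mathcal N(\kappa)$. Since $n^{1/q}\le e$, the induction closes. ∎

Take $q=\mathsf D=n^c$ with $c$ small. Lemmas 2 and 4 give
$$\|\Psi\|_q\le\sum_{k\ge1}(C\mathsf D^C/\lambda)^k\le\lambda^{-1/2}.$$

Extend $K(\cdot,o)$ to $\mathbb R^{D_Y}$ by composing with the nearest-point projection onto $\mathbb S^d$ and multiplying by $(1-2\operatorname{dist}(\cdot,\mathbb S^d))_+$. Put $f=(\delta h^d)^{-1}\int K(\cdot,o)\,d\widehat\mu_x$. This has the form (2), and $|f|\le n^Ce^q$. Splitting according to whether $|\Psi|\le\lambda^{-1/4}$,
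$$|\mathbb E[\Psi f]|\le\lambda^{-1/4}\,\mathbb E|f|+n^Ce^q\lambda^{-q/4}\le\mathbb E|T-f|+o(1).$$
Lemma 1 gives $\mathbb ET^2=\mathbb E[T(T-f)]+\mathbb E[\Psi f]$. By (4), it follows that $\mathbb E|T-f|\gtrsim1/\lambda$, uniformly in $x$ and $o$.

Choose $\asymp h^{-d}$ centers $o$ that are $3h$-separated. For any signs, $c'h\sum_o\pm K(\cdot,o)$ is 1-Lipschitz and bounded by 1, provided $c'$ is small. Therefore
$$W_1(\widehat\mu_x,\mu_x)\gtrsim h\,\delta h^d\sum_o|T_o-f_o|.$$
The Bayes risk is thus at least a constant times
$$\frac{h\delta}\lambda\asymp n^{-\frac{(H+2)(1+\alpha)+2}{H(2\alpha+d/2+\bar b)}}.$$
Choosing $H$ large in terms of $\gamma$ proves Theorem 2. ∎

## Appendix B Proof of Theorem 1

### B.1 A multiscale reduction

In this appendix and the next, $\epsilon$ denotes the rate claimed in the theorem being proved, and $h_*=\epsilon^{1/(1+\alpha)}$.

Let $\varphi$ be a tensor cardinal B-spline on $\mathbb R^{D_Y}$ with more than $\beta_Y$ continuous derivatives. For dyadic $h\in[\epsilon,h_0]$, where $h_0$ is a small constant, put
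$$\varphi_{h,k}(y)=\varphi(y/h-k),\qquad m_h(\nu)=\Big(\int\varphi_{h,k}\,d\nu\Big)_{k\in\mathbb Z^{D_Y}}.$$
The $\varphi_{h,k}$ are nonnegative and sum to 1.

For a 1-Lipschitz $f$, the function $f_h=\sum_kf(hk)\varphi_{h,k}$ is within $O(h)$ of $f$. By the refinement equation, $f_h-f_{2h}$ is a combination of the $\varphi_{h,k}$ with coefficients $O(h)$. Telescoping gives, for probability measures on a fixed ball,
$$W_1(\nu,\nu')\lesssim\epsilon+\sum_hh\,\|m_h(\nu)-m_h(\nu')\|_1.$$
It therefore suffices to construct, for each $h$, an estimator with
$$\mathbb E\int\|\widehat m_h(x)-m_h(\mu_x)\|_1\,\mu_X(dx)=\widetilde{\mathcal O}(\epsilon/h).\tag{9}$$
Indeed, let $\widehat\mu_x$ minimize $\sum_hh\|m_h(\nu)-\widehat m_h(x)\|_1$ over probability measures $\nu$ on an $\epsilon$-grid of the ball. This is a linear program of polynomial size. Rounding $\mu_x$ to the grid changes $m_h$ by $O(\epsilon/h)$ in $\ell^1$, so (9) gives risk $\widetilde{\mathcal O}(\epsilon)$.

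In a chart, $m_{h,k}(\mu_x)=\int\varphi_{h,k}(G(z,x))v(z,x)\,dz$. The set $\{z:|G(z,x)-hk|\le Ch\}$ has diameter $O(h)$, and boundedly many charts suffice. This gives two facts.

- **(F1)** The vector $m_h(\mu_x)$ has $O(h^{-d})$ nonzero entries, each $O(h^d)$.
- **(F2)** Changing $G$ by $O(\epsilon)$ and $v$ by $O(\epsilon/h)$ in supremum norm affects $O(h^{-d})$ entries, each by $O(h^d\epsilon/h)$.

### B.2 Least squares over a dictionary

We fit all coefficients at one scale jointly, as in [2]. Put
$$h'=h\vee h_*,\qquad\delta=\epsilon/h',\qquad w^{\alpha+\beta_Y}=\epsilon\,h'^{\,\beta_Y-1}.$$
Then $w\le h'$. Let $\mathsf P_w$ be the $L^2$ projection in $z$ onto piecewise polynomials of degree $\lceil\alpha\vee\beta_Y\rceil$, on a grid of mesh $\asymp w$.

Fix a finite net of chart centers. Encode a member of $\mathcal P$ by recording, in each chart, $G$ to accuracy $\epsilon$ and $\mathsf P_wv$ to accuracy $\delta$. The local coefficients of these projections are Hölder in $x$. Rounding their Taylor polynomials on a cover of $\mathcal M_X$, and using mesh $\epsilon^{1/\beta_Y}$ in $z$ for $G$, shows that the logarithm of the number of codes is
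$$\widetilde{\mathcal O}\big(\epsilon^{-b-d/\beta_Y}+w^{-d}\delta^{-a}\big)=\widetilde{\mathcal O}(n\delta^2).\tag{10}$$
For the first term we used $\delta\ge\epsilon\ge\varrho_n$. For the second, $w^{-d}\delta^{-a-2}$ is a multiple of a power of $h'$. It equals $h_*^{-2\alpha-s_{\rm stat}}\le n$ at $h'=h_*$, and is at most $\epsilon^{-2-a-d/\beta_Y}\le n$ at $h'=1$.

Two members with the same code have entries $m_{h,k}$ within $O(h^d\epsilon/h)$ of each other. For $h\le h_*$ this follows from (F2), since $\|v-v'\|_\infty\lesssim h_*^\alpha\le\epsilon/h$. For $h>h_*$, first equate the decoders by (F2), and put $u=\varphi_{h,k}\circ G$. Then
$$\Big|\int u(v-v')\Big|\le\Big|\int u\,\mathsf P_w(v-v')\Big|+\Big|\int(u-\mathsf P_wu)(I-\mathsf P_w)(v-v')\Big|\lesssim h^d\big[\delta+(w/h)^{\beta_Y}w^\alpha\big]\lesssim h^d\delta.$$

Choose one function $m:x\mapsto m_h(\mu_x)$ for each code, and call the resulting dictionary $\mathcal D$. Let $\widehat m_h$ minimize $\sum_i\|m(X_i)-\Phi(Y_i)\|_2^2$ over $\mathcal D$, where $\Phi=(\varphi_{h,k})_k$.

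If $m^*$ is the truth, the excess loss is $L=\langle m-m^*,m+m^*-2\Phi\rangle$. By (F1) and Cauchy–Schwarz,
$$\mathbb EL=\mathbb E\|m(X)-m^*(X)\|_2^2,\qquad|L|\lesssim h^d,\qquad\mathbb EL^2\lesssim h^d\,\mathbb EL.$$
Bernstein's inequality and a union bound give, with probability at least $1-n^{-2}$,
$$\int\|\widehat m_h-m^*\|_2^2\,d\mu_X\lesssim h^d\Big[(\epsilon/h)^2+\frac{\log(n|\mathcal D|)}n\Big].$$
The difference has $O(h^{-d})$ nonzero entries. So (10) and Cauchy–Schwarz give (9). ∎

## Appendix C Proof of Theorem 3

We prove (9) for a polynomial-time estimator. It combines $\ell^2$ closeness statistics [18], averaging over matched blocks in the spirit of [19], and minimum distance selection [20].

Split the sample into four equal parts, and fix the query $x$. Put $\rho=\epsilon^{1/\beta_Y}\ge h_*$. Empty averages are zero.

An *$r$-cell* is a dyadic covariate cube with side in $(r/2,r]$. If $n_A$ counts the points of one part in a cell $A$, and $A(x)$ is the $r$-cell containing $x$, then
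$$\mathbb E\frac1{1+n_A}\lesssim\frac1{n\mu_X(A)},\qquad\int\frac{\mu_X(dx)}{\mu_X(A(x))}\lesssim r^{-d_X}.\tag{11}$$

Let $\widetilde m$ be the average of $(\varphi_{h,k}(Y_i))_k$ over the points of part 4 in the $\epsilon^{1/(\alpha_X\wedge\beta_X)}$-cell of $x$. For $h>\rho$, take $\widehat m_h=\widetilde m$. By (F1), (F2) and (11), its integrated error is at most a constant times
$$\epsilon/h+\big(\rho^{-d}\epsilon^{-(a\vee b)}/n\big)^{1/2}\lesssim\epsilon/h.$$
From now on $h\le\rho$.

### C.1 The estimator

Put
$$w=h\vee h_*,\qquad\delta=\epsilon/w,\qquad\eta=\delta w^{1-\alpha}\wedge\delta^{\beta_Y/(\beta_Y-1)},\qquad\tau=h_*\mathbf 1\{h<h_*\}.$$
Note that $\eta\le w\le\rho$. Let $U$ be the $\delta^{1/\alpha_X}$-cell of $x$. The *blocks* are the $(\eta^{1/\beta_X}\wedge\delta^{1/\alpha_X})$-cells in $U$, and $A_0$ is the block of $x$.

Partition the response space into cubes $\mathsf Q$ of side $\rho$, and treat each separately. All vectors are now restricted to the indices $k$ with $hk\in\mathsf Q$. Let $m$ be the restriction of $m_h(\mu_x)$.

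A *candidate decoder* is a polynomial $P:\mathbb R^d\to\mathbb R^{D_Y}$. A *candidate encoder* is a polynomial $E:\mathbb R^{D_Y}\to\mathbb R^d$ together with a ball $B_E$ of radius $C_1\rho$. Degrees are at most $\beta_Y$. Coefficients and centers lie on a bounded grid of mesh $1/n$, so there are $n^{O(1)}$ candidates. For large constants $C_2\gg C_1$, define
$$\Phi_k^{P,E}(y)=\mathbf 1\{y\in B_E,\ |E(y)|\le C_2\rho\}\int_{[0,1]^d}\varphi_{h,k}\big(P(E(y)+\tau s)\big)\,ds.$$
The integral can be evaluated to any inverse-polynomial accuracy by quadrature.

For each pair $(P,E_0)$, do the following.

1. **Align.** For a block $A$, let $t_A=\lfloor(n_{A_0}\wedge n_A)/(C\log n)\rfloor$, counting $A_0$ in part 1 and $A$ in part 2. If $t_A<t_0:=(\rho w)^{-d/2}$, assign the zero feature to $A$.

   Otherwise, for each $E$, form $\langle\widehat p_1-\widehat q_1,\widehat p_2-\widehat q_2\rangle$. Here $\widehat p_j$ averages $\Phi^{P,E_0}$ over $t_A$ points of $A_0$, and $\widehat q_j$ averages $\Phi^{P,E}$ over $t_A$ points of $A$. All batches are disjoint. Take the median of $(C/2)\log n$ repetitions, and assign to $A$ the feature $\Phi^{P,E}$ with the smallest median.

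2. **Pool.** Average the assigned features over the points of part 3 in $U$. This gives one proposal.

Add the zero vector to the proposals. Let $\mathcal S$ be the set of sign vectors of differences of two proposals. Output the proposal $m'$ that minimizes $\max_{s\in\mathcal S}|\langle s,m'-\widetilde m\rangle|$. All steps take polynomial time.

### C.2 Existence of accurate candidates

If $m=0$, the zero proposal is exact. Otherwise take a chart $(G,v)$ centered at $x$ and at the center of $\mathsf Q$. Translate its latent coordinate so that $0$ is in the support of $v(\cdot,x)$ and $G(0,x)$ is within $O(\rho)$ of $\mathsf Q$. Let $P$ be the rounded Taylor polynomial of $G(\cdot,x)$ at $0$.

**Lemma 5.** *For each block $A$ meeting $\mathcal M_X$ there is a candidate encoder $E_A$ such that, for all $x'\in A\cap\mathcal M_X$ and all $k$,*
$$\Big|\int\Phi_k^{P,E_A}\,d\mu_{x'}-m_k\Big|\lesssim h^d\epsilon/h.$$

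*Proof.* Fix $x_A\in A\cap\mathcal M_X$, and let $L$ be the pseudoinverse of $D_zG(0,x_A)$. By the inverse function theorem,
$$E^*(y)=\big(LG(\cdot,x_A)\big)^{-1}(Ly)$$
has bounded $C^{\beta_Y}$ norm on a fixed neighborhood of $G(0,x_A)$. Let $E_A$ be its rounded Taylor polynomial at that point, with its ball centered at a nearest grid point. The diameter of $U$ tends to zero, so the chart describes $\mu_{x'}$ on this ball.

The map $\phi=E^*\circ G(\cdot,x')$ has bounded $C^{\beta_Y}$ norm and satisfies $|\phi-\mathrm{id}|\lesssim\eta$. Interpolation gives $\|D\phi-I\|\lesssim\eta^{1-1/\beta_Y}\le\delta$.

The Taylor errors are $O(\rho^{\beta_Y})=O(\epsilon)$, and $|v(\cdot,x')-v(\cdot,x)|\lesssim\delta$. Put $u=\varphi_{h,k}\circ G(\cdot,x)$. As in (F2), the integral in the lemma is within $O(h^d\epsilon/h)$ of
$$\int_{[0,1]^d}\int u(\phi(z)+\tau s)\,v(z,x)\,dz\,ds.$$
The indicator can be dropped because this integrand is supported in $|z|\lesssim\rho$. We compare the last display with $m_k=\int uv$.

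If $h<h_*$, the image of $v$ under $\phi+\tau s$ differs from $v$ pointwise by $O(h_*^\alpha+\delta)=O(\delta)$. This suffices, since $\delta\le\epsilon/h$.

If $h\ge h_*$, then $\tau=0$ and $u\circ\phi-u$ is supported in a set of diameter $O(h)$. On this set write $v$ as a constant plus $O(h^\alpha)$. The constant contributes $O(h^d\|D\phi-I\|)$ by a change of variables. The remainder contributes $O(h^d(\eta/h)h^\alpha)$. Both are $O(h^d\delta)$. ∎

### C.3 Error analysis

We analyze the proposal $\bar m$ obtained from this $P$ and $E_0=E_{A_0}$. Put $\nu=\rho^d$ and $\omega=(h/w)^d$.

On the relevant ball, $P$ is within $O(\epsilon)$ of a bi-Lipschitz map. Hence, for every $E$, the feature $\Phi=\Phi^{P,E}$ has these properties:

- It is supported on a set of $O(\nu/h^d)$ indices that does not depend on $E$.
- It is nonnegative, with $\|\Phi\|_1\le1$ and $\|\Phi\|_\infty\lesssim\omega$.
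- It is nonzero with probability $O(\nu)$.

**Alignment.** Let $p$ and $q$ be the means of $\widehat p_j$ and $\widehat q_j$. Lemma 5 gives $\|p\|_2^2\lesssim\nu h^d$. For independent copies $\Phi,\Phi'$ with mean $q$,
$$\|\operatorname{Cov}\Phi\|_F^2\le\mathbb E\langle\Phi,\Phi'\rangle^2\lesssim\omega\|q\|_2^2.$$
So the covariance $\Sigma$ of $\widehat p_j-\widehat q_j$ satisfies $\|\Sigma\|_F\lesssim\sqrt\omega\,(\|p\|_2+\|p-q\|_2)/t_A$.

Each repetition has mean $\|p-q\|_2^2$ and variance at most $2\|p-q\|_2^2\|\Sigma\|_F+\|\Sigma\|_F^2$. By Chebyshev's inequality and median amplification, when $t_A\ge t_0$ the median is within
$$\tfrac12\|p-q\|_2^2+C\Big(\frac{\sqrt{\omega\nu h^d}}{t_A}+\frac\omega{t_A^2}\Big)\le\tfrac12\|p-q\|_2^2+C\nu h^d\,\frac{t_0}{t_A}$$
of $\|p-q\|_2^2$. This holds for all $A$ and $E$ outside an event of probability $n^{-C'}$, with $C'$ as large as we wish.

Compare the selected encoder with $E_A$. The mean $q_A$ of the assigned feature then satisfies
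$$\|q_A-m\|_2^2\lesssim\nu h^d\Big[(\epsilon/h)^2+\frac{t_0}{1+t_A}\Big].$$
This also holds when $t_A<t_0$, since then $q_A=0$.

**Pooling.** Given parts 1 and 2, each pooled feature has mean $\sum_Aq_A\,\mu_X(A)/\mu_X(U)$ and second moment $O(\omega\nu)$. Let $N_U$ be the number of blocks of positive mass. Jensen's inequality, (11) and the support bound give
$$\mathbb E\|\bar m-m\|_1\le\widetilde{\mathcal O}(\nu)\Big[(\epsilon/h)^2+\frac{t_0}{n\mu_X(A_0)}+\frac{t_0N_U+w^{-d}}{n\mu_X(U)}\Big]^{1/2}.$$

**Selection.** Let $\widehat m$ be the selected proposal. Testing against the sign of $\widehat m-\bar m$ gives
$$\|\widehat m-m\|_1\le3\|\bar m-m\|_1+2\max_{s\in\mathcal S}|\langle s,\widetilde m-m\rangle|.$$
When $m=0$ we use this with $\bar m=0$. Suppose $\widetilde m$ is based on $n_0$ points. By (F2) and Bernstein's inequality, the maximum has conditional expectation
$$\widetilde{\mathcal O}\Big(\nu\epsilon/h+\sqrt{\frac{\nu}{1+n_0}}+\frac1{1+n_0}\Big).$$

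Only $O(1/\nu)$ cubes $\mathsf Q$ lie within $O(\rho)$ of the chart images. On all other cubes $m=\widetilde m=0$, so the error is zero. Sum over the cubes and integrate over $x$ using (11). The selection terms contribute $\widetilde{\mathcal O}(\epsilon/h)$, because $\epsilon^{-(a\vee b)}/(n\nu)\le\epsilon^2$. Since $t_0\le w^{-d}$ and $\delta\le\epsilon/h$, the remaining terms satisfy (9) provided
$$\delta^{-2}\max\big\{(\rho w)^{-d/2}\eta^{-b},\ w^{-d}\delta^{-a}\big\}\le n.\tag{12}$$

The logarithm of the left side is convex in $\log w$, so it suffices to check the endpoints of $[h_*,\rho]$.

- At $w=\rho$ we have $\eta=\epsilon\le\delta$. The left side is at most $\epsilon^{-2-(a\vee b)-d/\beta_Y}\le n$.
- At $w=h_*$ we have $\delta=h_*^\alpha$, and $\eta=h_*$ because $\alpha\le1-1/\beta_Y$. The left side is at most $h_*^{-2\alpha-\max\{s_{\rm comp}+d/\beta_Y,\ s_{\rm stat}\}}\le n$.

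This proves (12), and with it Theorem 3. ∎
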